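# Capacity Constraints for Controlled Branching Diffusion Processes: A Tower Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how tightly a control of finite kinetic energy can limit the number $N_D$ of particles of a branching diffusion that end in an open region $D$. Suppose that the volatility and the branching rate are bounded, and that reproduction occurs in $D$ at a rate bounded below. We prove that either $N_D=0$ almost surely, or $\mathbb P(N_D\ge j)$ is at least the reciprocal of a tower of exponentials of height $j+O(1)$. Allowing $m$ particles in $D$ therefore costs as much as allowing none.

For binary branching Brownian motion with controlled drift, and $D^c$ of positive measure, this height is optimal. It drops to exactly $\log_2 j+O(1)$ if each particle observes only its ancestral line, and the best tail is exponential under locally Lipschitz position feedback. In the same model, no nonnegative viscosity solution of the Hamilton–Jacobi–Bellman (HJB) system attains the terminal datum of the constraint $N_D\le m$, for $m\ge1$. When $D$ is a half-line, we compute the energy saved by violating this constraint with probability $\varepsilon$. It is asymptotic to an explicit constant divided by the square root of the $m$-fold iterated logarithm of $1/\varepsilon$.

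**MSC Classification:** 93E20, 60J80, 49L25, 35K58.

**Keywords:** Stochastic control, branching diffusion processes, terminal constraints, kinetic energy, decentralized control.

## 1 Introduction

A reproducing population is harder to steer than a fixed number of diffusions, because a birth just before the terminal time leaves almost no time to react. This paper measures that difficulty.

The control of branching diffusions goes back to Üstünel (1981), Nisio (1985) and Claisse (2018). Ocello (2026) allows the coefficients and costs to depend on the whole labelled population. That work assumes a running cost that is quadratically coercive in the action and a finite terminal cost of at most quadratic growth. It characterizes the value function through an infinite HJB system and reduces label-free problems to symmetric controls. Its kinetic example is motivated by the Schrödinger bridge, whose terminal condition is a constraint.

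Two improvements suggest themselves. One is to admit terminal constraints on the population. The other is to reduce the controls further, so that each particle acts on its own information, as it does in the examples of that work. We show how far each can go, using the simplest constraint that couples the particles: at most $m$ of them may end in a region $D$.

Earlier constraints for branching diffusions are of a different kind. Kharroubi and Ocello (2024) impose a target on each branch separately. Baradat and Lavenant (2021) prescribe mean measures and may also modify the branching mechanism; see arXiv:2612.09735 for a recent control formulation. The closest work concerns backward equations with singular terminal data (Kruse and Popier, 2016; Ahmadi et al., 2021). In particular, Cacitti-Holland et al. (2025) showed that a jump can propagate a terminal singularity, with the Riccati generator as the borderline case. The underlying mechanism is theirs: a unit displacement in time $s$ costs about $1/s$, which is not integrable at $0$. We give an estimate of this effect that is uniform in the number of particles, and determine what its unlimited repetition produces along a genealogy.

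Write $\operatorname{tow}(n)$ for a tower of $n$ exponentials. Under the assumptions of Ocello (2026) and a lower bound on reproduction in $D$, every control of finite energy with $\mathbb P(N_D\ge1)>0$ satisfies $\mathbb P(N_D\ge j)\ge1/\operatorname{tow}(j+j_0)$. For binary branching Brownian motion with controlled drift, and $D^c$ of positive measure, the lightest tails of such controls are as follows.

| Information available to a particle | Lightest tail $\mathbb P(N_D\ge j)$ |
|---|---|
| the whole population | $1/\operatorname{tow}(j+O(1))$ |
| its label and ancestral line | $1/\operatorname{tow}(\log_2j+O(1))$ |
| its position (locally Lipschitz feedback) | $e^{-\Theta(j)}$ |

For a fixed number of diffusions, Jackson and Lacker (2025) bound the loss caused by decentralization. Here the loss shows in the height of a tower. We know of no earlier bounds of this type.

In the same Brownian model, the viscosity characterization does not extend to the constraint $N_D\le m$, and the coercivity exponent $2$ is the exact threshold for our lower bound. For a half-line, we also find the exact first-order effect of relaxing or penalizing the constraint.

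Section 2 describes the model. Section 3 proves the general lower bound. Section 4 treats the Brownian model, and Appendix A contains the computation for the half-line.

## 2 Setting

### 2.1 Notation

**Configurations.** Particles carry Ulam–Harris–Neveu labels $i\in\mathcal I$. A configuration is a measure $\lambda=\sum_{i\in\mathcal V}\delta_{(i,x_i)}$, where $x_i\in\mathbb R^d$ and $\mathcal V$ is a finite set of labels, none an ancestor of another.

Fix a nonempty open set $D\subset\mathbb R^d$. The *depth* of a point is $\theta(x):=1\wedge\operatorname{dist}(x,D^c)$. Let $\theta_j(\lambda)$ be the $j$-th largest of the numbers $\theta(x_i)$, with $\theta_j(\lambda)=0$ if $|\mathcal V|<j$. Thus $\theta_j(\lambda)>0$ exactly when at least $j$ particles lie in $D$.

**Towers.** We write $f^{\circ n}$ for the $n$-fold iterate of $f$, and $\operatorname{tow}(n):=\exp^{\circ n}(1)$. If $C\ge1$ and $x_n\in(0,1]$ satisfy $x_{n+1}\ge e^{-C/x_n}$, then
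$$\frac{2C}{x_{n+k}}\le\exp^{\circ k}\Big(\frac{2C}{x_n}\Big).\tag{1}$$
Indeed, $z_n:=2C/x_n$ satisfies $z_{n+1}\le2Ce^{z_n/2}\le z_ne^{z_n/2}\le e^{z_n}$.

### 2.2 Branching diffusion processes

Fix $T>0$ and a deterministic initial configuration. Each label has its own Brownian motion $W^i$ and Poisson random measure, all independent, and these generate the filtration $(\mathcal F_t)$. An *admissible control* is a predictable family $\beta=(\beta^i)$, valued in a closed subset $A$ of a Euclidean space, with $\mathbb E\int_0^T\sup_i|\beta^i_t|^2dt<\infty$.

The population is $\xi_t=\sum_{i\in\mathcal V_t}\delta_{(i,Y^i_t)}$. A living particle moves according to
$$dY^i_t=b^i_t\,dt+\sigma^i_t\,dW^i_t,\qquad(b^i_t,\sigma^i_t):=(b,\sigma)(i,Y^i_t,\xi_t,\beta^i_t).$$
It branches at rate $\gamma$, and is then replaced by $k$ children at its position with probability $p_k$. The functions $\gamma$ and $p_k$ have the same arguments as $b$.

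**H1** The coefficients are measurable, and $b,\sigma$ are Lipschitz in $(x,\lambda)$, uniformly in $(i,a)$, for the Wasserstein-type distance of Ocello (2026). Moreover,
$$|b|\le C_b(1+|x|+|a|),\qquad|\sigma|\le C_\sigma,\qquad\gamma\le C_\gamma,\qquad\textstyle\sum_kk^2p_k\le C_\Phi .$$

**H2** There is $\gamma_0>0$ such that $\gamma\sum_{k\ge2}p_k\ge\gamma_0$ whenever $x\in D$.

From Ocello (2026, Proposition 2.2 and Lemma 2.3) we use only the following facts, valid under H1.

- The process exists and is unique, and $\mathbb E\sup_t|\mathcal V_t|\le\bar n$ for a constant $\bar n$ independent of $\beta$.
- The quantity $\mathbb E\sup_t\sum_i|Y^i_t|$ is finite.
- If $\mathbb E\int_0^T\sum_i|\beta^i_t|^2dt<\infty$, then $\sup_t\mathbb E\sum_i|Y^i_t|^2<\infty$.

Sums over $i$ run over the living particles.

### 2.3 Control problem

The *kinetic energy* on an interval $I$ is
$$\mathcal E_I(\beta):=\mathbb E\int_I\frac12\sum_i|b^i_t|^2dt,\qquad\mathcal E:=\mathcal E_{[0,T]}.$$
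We set $N_D:=\#\{i\in\mathcal V_T:Y^i_T\in D\}$ and $q_j:=\mathbb E[\theta_j(\xi_T)^2]$. Then
$$q_j\le\mathbb P(N_D\ge j),\qquad jq_j\le\bar n .$$

The costs of Ocello (2026) have the form
$$J(\beta)=\mathbb E\Big[\int_0^T\sum_i\psi(i,Y^i_t,\xi_t,\beta^i_t)\,dt+\Psi(\xi_T)\Big],$$
and satisfy in particular, for some $c,C>0$,
$$\psi\ge c|a|^2-C(1+|x|),\qquad\Psi\ge-C\Big(1+|\mathcal V|+\sum_i|x_i|\Big).\tag{2}$$
By the facts above and the linear growth of $b$, under (2) the condition $J(\beta)<\infty$ implies $\mathcal E(\beta)<\infty$.

## 3 A lower bound on the occupation number

Throughout this section, H1–H2 hold and $\mathcal E(\beta)\le M$. Constants depend only on $M$, $T$, $\bar n$ and the constants in H1–H2. In particular, they do not depend on $j$.

### 3.1 Estimates near the terminal time

**Lemma 3.1.** *For $j\ge1$ and $0<s\le T$, we have $\|\theta_j(\xi_{T-s})-\theta_j(\xi_T)\|_{L^2}\le C\sqrt s$.*

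*Proof.* Let $\zeta$ be the first branching time after $T-s$. Then $\mathbb P(\zeta\le T)\le C_\gamma\bar ns$. On $\{\zeta>T\}$, the squared difference is at most $\sum_{i\in\mathcal V_{T-s}}|Y^i_{\zeta\wedge T}-Y^i_{T-s}|^2$, since order statistics are $1$-Lipschitz for the supremum norm. By Cauchy–Schwarz and Itô's isometry, this sum has expectation at most $4Ms+2C_\sigma^2\bar ns$. ∎

The next lemma gives the energy needed to keep $q_{j+1}$ small when $q_j$ is not.

**Lemma 3.2.** *For $j\ge1$, $\eta\in(0,1]$ and $0<s_0<s_1\le T$,*
$$\mathcal E_{[T-s_1,T]}(\beta)\ge\frac{\gamma_0}{2(1+\eta)}\big(\sqrt{q_j}-C\sqrt{s_1}\big)_+^2\log\frac{s_1}{s_0}-\frac C\eta\Big(\frac{q_{j+1}}{s_0}+js_1\Big).$$

*Proof. Step 1: A late birth.* Let $\zeta$ be the first branching time after $T-s_1$, and put $\Theta:=\theta_j(\xi_{\zeta-})$. Let $\Gamma\in\mathcal F_\zeta$ be the event that $\zeta\le T-s_0$, that $\Theta>0$, and that at time $\zeta$ the deepest particle has at least two children. Ties are broken by label.

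We have $\mathbb P(\Gamma)\le\mathbb P(\zeta\le T)\le Cs_1$. The compensation formula, H2 and Lemma 3.1 give
$$\mathbb E\Big[\frac{\mathbf 1_\Gamma\Theta^2}{T-\zeta}\Big]\ge\gamma_0\int_{s_0}^{s_1}\mathbb E\big[\theta_j(\xi_{T-s})^2\mathbf 1_{\zeta>T-s}\big]\frac{ds}s\ge\gamma_0\big(\sqrt{q_j}-C\sqrt{s_1}\big)_+^2\log\frac{s_1}{s_0}.\tag{3}$$

*Step 2: The cost of reacting.* On $\Gamma$, select at time $\zeta$ a set of $j+1$ particles of depth at least $\Theta$. Let $F$ be the event that one of them branches in $(\zeta,T]$. Let $\mathcal M^i$ be their martingale increments from $\zeta$ until the first such branching, or until $T$. Then
$$\mathbb E\Big[\mathbf 1_F+\sum|\mathcal M^i|^2\,\Big|\,\mathcal F_\zeta\Big]\le(j+1)(C_\gamma+C_\sigma^2)(T-\zeta).$$

Put $H:=\frac12\int_{T-s_1}^T\sum_i|b^i_t|^2dt$. The drift moves each selected particle by at most $\sqrt{2(T-\zeta)H}$. Outside $F$ they are all alive at time $T$, and on $F$ we use $\Theta\le1$. In both cases,
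$$\Theta\le\sqrt{2(T-\zeta)H}+R,\qquad R:=\theta_{j+1}(\xi_T)+\mathbf 1_F+\Big(\sum|\mathcal M^i|^2\Big)^{1/2}.$$
Hence $\Theta^2/(T-\zeta)\le2(1+\eta)H+2R^2/(\eta(T-\zeta))$ on $\Gamma$. Moreover,
$$\mathbb E\Big[\frac{\mathbf 1_\Gamma R^2}{T-\zeta}\Big]\le\frac{3q_{j+1}}{s_0}+Cjs_1 .$$
Comparing with (3) proves the lemma. ∎

### 3.2 The tower bound

**Theorem 3.3.** *Suppose H1–H2 hold and $\mathcal E(\beta)\le M$. There is a constant $C_*\ge1$ such that, for every $j\ge1$ with $q_j>0$,*
$$q_{j+1}\ge\exp(-C_*/q_j).\tag{4}$$
*Consequently, either $N_D=0$ almost surely, or there is $j_0$ such that*
$$\mathbb P(N_D\ge j)\ge\frac1{\exp^{\circ(j-1)}(2C_*/q_1)}\ge\frac1{\operatorname{tow}(j+j_0)}\qquad\text{for all }j\ge1 .$$

*Proof.* Enlarge the constant $C$ of Lemma 3.2 so that $4C^2T\ge1$. Take $\eta=1$ and $s_1=q_j/(4C^2)$, and recall that $jq_j\le\bar n$. For every $s_0\in(q_{j+1},s_1)$, the lemma gives $q_j\log(s_1/s_0)\le C'$. Thus $q_{j+1}\ge s_1e^{-C'/q_j}$, an inequality that also holds if $q_{j+1}\ge s_1$. Since $s_1\ge e^{-1/s_1}$, this proves (4).

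If $\mathbb P(N_D\ge1)>0$, then $q_1>0$, and the second assertion follows from (1). ∎

**Corollary 3.4.** *Under H1–H2 and (2), the value $\inf\{J(\beta):N_D\le m\text{ a.s.}\}$ is the same for all integers $m\ge0$.*

*Proof.* If $J(\beta)<\infty$ and $N_D$ is bounded, Theorem 3.3 gives $N_D=0$ almost surely. ∎

## 4 The kinetic regime

We now consider the kinetic example of Ocello (2026), with binary branching.

**H3** We have $A=\mathbb R^d$, $b=a$, $\sigma=I_d$ and $p_2=1$, and $\gamma>0$ is constant. The set $D^c$ has positive Lebesgue measure. The population starts from one particle at $x$.

The genealogy is then independent of the Brownian motions. We set $\beta^i=0$ when $i$ is not alive, so that finite energy implies admissibility. The variable $s$ denotes the time remaining until $T$, and $B$ denotes a standard Brownian motion. The *family* of a particle consists of the particle and its descendants.

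### 4.1 Eviction

Let $h^0(s,y):=-\log\mathbb P(y+B_s\notin D)$. This function is smooth for $s>0$, and tends to $+\infty$ as $(s,y)$ approaches $\{0\}\times D$.

If $x_0$ is a density point of $D^c$, the part of $D^c$ within distance $\sqrt s$ of $x_0$ has measure at least $cs^{d/2}$ for $s\le T$. Bounding the heat kernel from below on that set gives
$$h^0(s,y)\le C(1+|y|^2)/s,\qquad0<s\le T.\tag{5}$$
Since $e^{-h^0}$ solves the heat equation, the function $g=e^{\gamma s}h^0$ satisfies
$$\partial_sg\ge\tfrac12\Delta g-\tfrac12|\nabla g|^2+\gamma g,\qquad h^0\le g\le e^{\gamma s}h^0.\tag{6}$$

To *evict* a particle is to apply the drift $-\nabla g(T-t,\cdot)$ to its whole family from then on. This is a branching version of the classical logarithmic transform (Dai Pra, 1991; De Angelis and Ekström, 2026).

**Lemma 4.1.** *Let $g$ be smooth and satisfy (6). Evict a particle located at $y$ at time $T-s$. For $0<r<s$, its family satisfies*
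$$\mathcal E_{[T-s,T-r]}+\mathbb E\sum_ig(r,Y^i_{T-r})\le g(s,y).$$
*The family is defined up to time $T$, uses energy at most $g(s,y)$, and almost surely has no member in $D$ at time $T$.*

*Proof.* Let $dX_u=-\nabla g(s-u,X_u)\,du+dB_u$ with $X_0=y$. By Itô's formula and (6),
$$e^{\gamma u}g(s-u,X_u)+\int_0^u\tfrac12e^{\gamma v}|\nabla g(s-v,X_v)|^2dv$$
is a nonnegative local supermartingale up to explosion. The drift is therefore square integrable, so $X$ does not explode and extends continuously to $u=s$. The many-to-one identity $\mathbb E\sum_if(Y^i_{T-s+u})=e^{\gamma u}\mathbb Ef(X_u)$ gives the inequality. Finally, $g(r,X_{s-r})\to\infty$ on $\{X_s\in D\}$ as $r\to0$, so this event is null by Fatou's lemma. ∎

**The deadline rule.** Fix $s_2,s_3,\ldots\in(0,T]$. Start with one *free* particle; every particle that is not free belongs to an evicted family. Suppose a free particle branches at time $T-s$, while $n$ particles are free. Its first child is free. Its second child is free if $s\le s_{n+1}$, and is evicted otherwise.

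Let $n_t$ be the number of free particles. Then $N_D\le n_T$. The jump from $n-1$ to $n$ has rate $\gamma(n-1)$ and can occur only after time $T-s_n$. Hence
$$\mathbb P(N_D\ge j)\le\mathbb P(n_T\ge j)\le\pi_j:=\prod_{n=2}^j\gamma(n-1)s_n .\tag{7}$$

Suppose that, conditionally on the genealogy from the start of the rule, the positions of the free particles have uniformly bounded second moments. By Lemma 4.1 and (5), the evictions made while exactly $n$ particles are free use energy at most
$$\gamma\int_{s_{n+1}}^T\mathbb E\Big[\mathbf 1_{n_{T-s}=n}\sum_{i\text{ free}}g(s,Y^i_{T-s})\Big]ds\le Cn\pi_n\log\frac T{s_{n+1}}.\tag{8}$$

### 4.2 Optimal tails and information

A *lineage control* is one for which $\beta^i_t$ is a predictable function of the label $i$, the birth times of $i$ and its ancestors, and the Brownian increments driving its ancestral line up to time $t$.

A *position feedback* has the form $\beta^i_t=a(t,Y^i_t)$, where $a$ is Borel, and locally bounded and locally Lipschitz in space, locally uniformly in $t<T$.

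We call a control *nontrivial* if $\mathcal E(\beta)<\infty$ and $\mathbb P(N_D\ge1)>0$.

**Theorem 4.2.** *Suppose H3 holds.*

1. *Some nontrivial control satisfies $\mathbb P(N_D\ge j)\le1/\operatorname{tow}(j)$ for all $j\ge2$. The height in Theorem 3.3 is thus optimal up to an additive constant.*
2. *Some nontrivial lineage control satisfies $\mathbb P(N_D\ge2^k)\le1/\operatorname{tow}(k)$ for all $k\ge1$. For every nontrivial lineage control, there is $k_0$ such that $\mathbb P(N_D\ge2^k)\ge1/\operatorname{tow}(k+k_0)$ for all $k\ge0$.*
3. *The zero control satisfies $\mathbb P(N_D\ge j)\le(1-e^{-\gamma T})^{j-1}$. For every nontrivial position feedback, there is $c>0$ such that $\mathbb P(N_D\ge j)\ge c^j$ for all $j\ge1$.*

*Proof. Step 1: Full information.* Apply the deadline rule from time $0$, with no drift on the free particles and
$$s_n=T\wedge\frac1{\gamma(n-1)\operatorname{tow}(n)}.$$
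Then $\pi_j\le\prod_{n=2}^j1/\operatorname{tow}(n)$, and (7) gives the tail bound. Since $\log(T/s_{n+1})\le C\operatorname{tow}(n)$, the bound (8) is at most $Cn/\operatorname{tow}(n-1)$ for $n\ge3$. The total energy is therefore finite. The line of first children is a Brownian motion, so $\mathbb P(N_D\ge1)>0$.

*Step 2: A lineage control.* Put $r_l:=T\wedge(2\gamma\operatorname{tow}(l))^{-1}$. Free particles have no drift and carry a level, initially $0$. Suppose a free particle of level $l$ branches at time $T-s$.

- If $s\le r_{l+1}$, both children are free and are promoted to level $l+1$.
- Otherwise, the first child is free with level $l$, and the second is evicted.

This is a lineage control, and $\mathbb P(N_D\ge1)>0$ as in Step 1.

Let $\nu_l$ be the expected number of particles promoted to level $l$, with $\nu_0=1$. Each such particle starts a single line of free particles of level $l$. This line produces a promotion with conditional probability at most $\gamma r_{l+1}$. Thus
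$$\nu_{l+1}\le2\gamma r_{l+1}\nu_l\le\nu_l/\operatorname{tow}(l+1).$$
As in (8), the energy is at most $C\sum_l\nu_l\log(T/r_{l+1})$, which is finite. If level $k$ is never reached, there are at most $2^{k-1}$ free particles. Hence $\mathbb P(N_D\ge2^k)\le\nu_k\le1/\operatorname{tow}(k)$.

*Step 3: The lower bound for lineage controls.* Set
$$c:=\frac1{2(4+8d+\gamma)},\qquad f(s):=\frac s4e^{-10/(\gamma s)}.$$
Consider a stopping time $\zeta<T$ and a particle alive at time $\zeta$, chosen $\mathcal F_\zeta$-measurably. Write $s=T-\zeta$, and let $e$ be the expected energy of its family on $[\zeta,T]$, given $\mathcal F_\zeta$. For $\eta\in(0,1/2)$, call the particle *$\eta$-calm* if
$$\text{its depth exceeds }2\eta,\qquad s\le c\eta^2,\qquad e\le c\eta^2/s .$$

We claim that, for every $\eta$, the family of an $\eta$-calm particle has at least $2^k$ members in $D$ at time $T$ with conditional probability at least
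$$\alpha_k(s):=\big(f^{\circ k}(s)\big)^{2^{k+1}-1}.$$
Note that $\alpha_k$ is increasing. In the proof of the claim, expectations are conditional on $\mathcal F_\zeta$.

The particle branches before $T$ with probability at most $\gamma s$. By Cauchy–Schwarz and Doob's inequality, it moves a distance $\eta$ during its remaining life with probability at most $(4se+8ds)/\eta^2$. By the choice of $c$, it does neither with probability at least $1/2$. This proves the claim for $k=0$, as $s\le1/2$.

Let $\Gamma$ be the event that the particle branches at a time $T-r$ with $r\in[f(s),s/4]$, before having moved a distance $\eta$. By compensation,
$$\mathbb E[\mathbf 1_\Gamma/r]\ge\frac\gamma2\log\frac s{4f(s)}=\frac5s .$$
On $\Gamma$, let $e'$ be the sum of the conditional energies of the two new families. The tower property gives $\mathbb E[\mathbf 1_\Gamma e']\le e$. Let $\Gamma':=\Gamma\cap\{e'\le c\eta^2/(4r)\}$. Then
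$$\mathbb E[\mathbf 1_{\Gamma\setminus\Gamma'}/r]\le\frac{4e}{c\eta^2}\le\frac4s .$$
Hence $\mathbb E[\mathbf 1_{\Gamma'}/r]\ge1/s\ge1$, and so $\mathbb P(\Gamma')\ge f(s)$.

On $\Gamma'$, both children are $(\eta/2)$-calm. Under a lineage control, their families are conditionally independent given the past, because they are driven by the noises of disjoint sets of labels. If the claim holds for $k$, both families have at least $2^k$ members in $D$ with probability at least
$$f(s)\,\alpha_k(f(s))^2\ge\alpha_{k+1}(s).$$
This proves the claim by induction.

For a nontrivial control, choose $\eta$ with $3p:=\mathbb P(\theta_1(\xi_T)>3\eta)>0$. Fix a small deterministic $s$. By Lemma 3.1, the deepest particle at time $T-s$ has depth greater than $2\eta$ with probability at least $2p$. By Markov's inequality, $\mathbb P(e>c\eta^2/s)\le s\mathcal E(\beta)/(c\eta^2)\le p$. Therefore
$$\mathbb P(N_D\ge2^k)\ge p\,\alpha_k(s)\qquad\text{for all }k.$$
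Since $f(s)\ge e^{-C/s}$, (1) gives $1/f^{\circ k}(s)\le\operatorname{tow}(k+k_1)$ for some $k_1$. Finally, $\operatorname{tow}(n)^{2^{n+1}}\le\operatorname{tow}(n+1)$ for large $n$. This proves part 2.

*Step 4: Position feedback.* The total population satisfies $\mathbb P(|\mathcal V_T|=j)=e^{-\gamma T}(1-e^{-\gamma T})^{j-1}$, which gives the first assertion of part 3.

Let $u(t,y)$ be the probability that the solution of $dX=a(t,X)dt+dB$, started from $(t,y)$, converges at time $T$ to a point of $D$. For a nontrivial feedback, $u(0,x)>0$ by the many-to-one identity.

Given a genealogy with $j$ leaves, all of them end in $D$ with probability at least $u(t,y)^j$. This follows by induction: at the first branching time $t'$, the two subtrees are independent, and Jensen's inequality gives $\mathbb E[u(t',X_{t'})^j]\ge u(t,y)^j$. Thus $\mathbb P(N_D\ge j)\ge u(0,x)^j\,\mathbb P(|\mathcal V_T|=j)$. ∎

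**Remark 4.3.** Distinct particles coincide only on a Lebesgue-null set of times. Setting all actions to zero at those times makes the control of Step 1 symmetric in the sense of Ocello (2026, Definition 4.1), without changing the process. No nontrivial lineage control has a tail as light as this one, so the reduction to symmetric controls cannot be pushed to lineage controls for such constraints.

The quadratic coercivity in (2) cannot be weakened to a smaller power.

**Proposition 4.4.** *Under H3, there is a predictable drift such that $N_D\le1$ almost surely, $\mathbb P(N_D=1)>0$, and $\mathbb E\int_0^T\sum_i|\beta^i_t|^pdt<\infty$ for every $p\in[1,2)$.*

*Proof.* Leave the line of first children without drift, and evict every second child of that line. By Hölder's inequality, Lemma 4.1 and (5), an eviction from $y$ at time $T-s$ contributes at most
$$Cg(s,y)^{p/2}s^{1-p/2}\le C(1+|y|^2)s^{1-p}.$$
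This is integrable at $s=0$. ∎

### 4.3 Viscosity solutions

Let $\mathcal V^i$ be the label set obtained when $i\in\mathcal V$ branches, and let $\mathfrak e_i$ duplicate the coordinate $y_i$. Under H3, with running cost $\frac12|a|^2$, the HJB system is
$$\partial_sw_{\mathcal V}-\tfrac12\Delta w_{\mathcal V}+\tfrac12|\nabla w_{\mathcal V}|^2+\gamma|\mathcal V|w_{\mathcal V}=\gamma\sum_{i\in\mathcal V}w_{\mathcal V^i}(s,\mathfrak e_iy).\tag{9}$$
A viscosity supersolution is a family of finite lower semicontinuous functions on $(0,T)\times\mathbb R^{d|\mathcal V|}$ that satisfy (9) with $\ge$. Derivatives are taken on test functions touching from below, and the other terms are evaluated on $w$. We say that $w$ *blows up* at a configuration $(\mathcal V,z)$ if $w_{\mathcal V}(s,y)\to\infty$ as $(s,y)\to(0,z)$.

**Proposition 4.5.** *Suppose H3 holds and $m\ge1$. Let $w$ be a nonnegative viscosity supersolution of (9) that blows up at every configuration with more than $m$ particles in $D$. Then it blows up at every configuration with at least one particle in $D$. In particular, no nonnegative viscosity solution attains the terminal datum equal to $+\infty$ on $\{N_D>m\}$ and to $0$ elsewhere.*

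*Proof. Step 1: A barrier.* On a closed ball $\mathcal B$ of centre $z$ and radius $r\le1$, let $\chi(y)=(r^2-|y-z|^2)^2$. Direct computation gives $C$ such that
$$\tfrac12|\nabla\chi|^2\le C\chi,\qquad-\tfrac12\Delta\chi+\gamma|\mathcal V|\chi\le C\chi .$$
Suppose the right-hand side of (9) is at least $F(s)\ge0$ on $[s_0,s_*)\times\mathcal B$. Let $a\ge0$ solve $a'+C(a+a^2)=F$, with $w_{\mathcal V}(s_0,\cdot)\ge a(s_0)\chi$ on $\mathcal B$.

Then $w_{\mathcal V}\ge a\chi$ on $[s_0,s_*)\times\mathcal B$. Otherwise, for small $\delta>0$, the function $w_{\mathcal V}-a\chi+\delta/(s_*-s)$ has a negative interior minimum. There the viscosity inequality gives $F<(a'+Ca+Ca^2)\chi\le F$, a contradiction.

Taking $F=0$ and solving for $a$, we obtain the following implication.

$(*)$ If $w_{\mathcal V}(s_n,\cdot)\ge a_n\chi$ on $\mathcal B$, with $s_n\to0$ and $a_n\to\infty$, then $w_{\mathcal V}\ge\chi/(e^{Cs}-1)$ on $(0,T)\times\mathcal B$.

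*Step 2: Downward induction.* Let $j\ge1$, and suppose $w$ blows up at all configurations with more than $j$ particles in $D$. These configurations form an open set, so the blow-up is uniform on small closed balls. By $(*)$, $w\ge c/s$ near each of them, for small $s$.

Let $z$ have exactly $j$ coordinates in $D$. Duplicating one of them shows that Step 1 applies on a small ball around $z$, with $F=c/s$ and $a(s_0)=0$. Since $\int_{s_0}^{\sqrt{s_0}}F\,ds\to\infty$ as $s_0\to0$, the maximum of $a$ on $[s_0,\sqrt{s_0}]$ tends to infinity. Hence $(*)$ applies at $z$, and $w$ blows up there. ∎

### 4.4 Relaxing the constraint

Take $d=1$ and $D=(0,\infty)$. Consider the chance-constrained and penalized problems
$$V_m(\varepsilon):=\inf\{\mathcal E(\beta):\mathbb P(N_D>m)\le\varepsilon\},\qquad v_m(\varepsilon):=\inf_\beta\big\{\mathcal E(\beta)+\varepsilon^{-1}q_{m+1}\big\}.$$
The second lies within the framework of Ocello (2026), since its terminal cost $\varepsilon^{-1}\theta_{m+1}^2$ is bounded, continuous and label-free.

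For $K>0$, let $h_K$ be the bounded solution of
$$\partial_sh=\tfrac12\partial_y^2h-\tfrac12(\partial_yh)^2+\gamma h\tag{10}$$
with $h_K(0,\cdot)=K\theta^2$. Let $h:=\lim_{K\to\infty}h_K$. Appendix A.1 shows that $h$ is a smooth solution of (10) for $s>0$, with $\partial_yh>0$.

**Theorem 4.6.** *Suppose H3 holds, $d=1$, $D=(0,\infty)$ and $m\ge1$. Then $V_m(0)=h(T,x)$, and as $\varepsilon\to0$,*
$$h(T,x)-V_m(\varepsilon)\sim h(T,x)-v_m(\varepsilon)\sim\partial_yh(T,x)\sqrt{\frac{\pi}{2\gamma\,\log^{\circ m}(1/\varepsilon)}}\;.$$

The proof is in Appendix A. For comparison, it also shows that the additive penalty $K\sum_i\theta(x_i)^2$ has error $O(K^{-1/2})$. With $m$ particles allowed, accuracy $\delta$ requires a penalty of size $\exp^{\circ m}(\Theta(\delta^{-2}))$.

## 5 Conclusion

Under H1–H2, a quadratically coercive cost cannot enforce a positive capacity without emptying the region. Finite energy leaves a tail of tower type. In the kinetic regime its optimal height is $j+O(1)$, and this becomes $\log_2j+O(1)$ when particles cannot observe one another. In that regime the HJB system does not attain the corresponding terminal datum, and for a half-line, penalization recovers the constrained value at an iterated-logarithmic rate.

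We proved matching upper bounds only under H3, and the exact constant only for a half-line. We expect a similar formula for smooth domains, but have not proved it.

## Appendix A. Proof of Theorem 4.6

Set $L:=\log^{\circ m}(1/\varepsilon)$ and $\omega_L:=\sqrt{\pi/(2\gamma L)}$. Let $\varphi_s$ be the centred Gaussian density of variance $s$, and $P_s$ the heat semigroup.

### A.1 The function $h$

The function $U_K:=e^{-h_K}$ solves
$$\partial_sU=\tfrac12\partial_y^2U+\gamma U\log U.\tag{11}$$
The nonlinearity is smooth on $[\exp(-Ke^{\gamma T}),1]$. Standard semilinear theory therefore gives a unique solution in that range, smooth for $s>0$ and with bounded spatial derivative.

Since $(u\log u)'\le1$ on $(0,1]$, comparison holds for (11) among continuous classical subsolutions and supersolutions with values in $(0,1]$. It shows that $U_K$ decreases in $K$, and that
$$\big(P_sU_K(0)\big)^{e^{\gamma s}}\le U_K(s)\le P_sU_K(0).$$
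By interior estimates, $U:=\lim_KU_K=e^{-h}$ is a smooth solution of (11) for $s>0$, and $h^0\le h\le e^{\gamma s}h^0$. Thus $h$ satisfies (6). From now on, we evict with $g=h$. Evicting the initial particle shows that $V_m(0)$, $V_m(\varepsilon)$ and $v_m(\varepsilon)$ are at most $h(T,x)$.

The function $\rho_K:=-e^{-\gamma s}\partial_yU_K$ solves $\partial_s\rho_K=\frac12\partial_y^2\rho_K-\gamma h_K\rho_K$. Its initial data are nonnegative and converge weakly to $\delta_0$. Hence $0\le\rho_K(s)\le P_s\rho_K(0)$, and in the limit
$$0\le\rho:=-e^{-\gamma s}\partial_yU\le\varphi_s,\qquad\partial_yh=e^{\gamma s}\rho/U.\tag{12}$$

For $0<r\le s$, define
$$S_{r,s}f(y):=\mathbb E\Big[f(y+B_{s-r})\exp\Big(-\gamma\int_r^sh(u,y+B_{s-u})\,du\Big)\Big].$$
Both $U$ and $\rho$ are bounded solutions of $\partial_su=\frac12\partial_y^2u-\gamma hu$ on $[r,T]$. The Feynman–Kac formula gives
$$U(s)=S_{r,s}U(r),\qquad\rho(s)=S_{r,s}\rho(r).$$
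Since $U(r,\cdot)$ goes from $1$ to $0$, the function $\rho(r,\cdot)$ does not vanish identically. Therefore $\rho>0$ and $\partial_yh>0$.

### A.2 Lower bound on the values

*Step 1: Reduction to an additive penalty.* For both problems, it suffices to consider controls with $\mathcal E(\beta)\le M:=h(T,x)+1$ and $q_{m+1}\le M\varepsilon$. By (4) and (1), either $q_2=0$ or
$$2C_*/q_2\ge\log^{\circ(m-1)}\big(2C_*/(M\varepsilon)\big).$$
In both cases $q_2\le Ce^{-L}$ for small $\varepsilon$.

Fix $\eta\in(0,1]$ and put $K:=\gamma L/(2(1+2\eta))$. Apply Lemma 3.2 with $j=1$, $s_1=L^{-4}$ and $s_0=Le^{-L}$. Since $\log(s_1/s_0)=L-5\log L$, we get, for large $L$,
$$\mathcal E_{[T-s_1,T]}(\beta)\ge Kq_1-C_\eta/L .$$

We have $\sum_i\theta(x_i)^2\le\theta_1^2+|\mathcal V|\theta_2$, and $|\mathcal V_T|$ has a finite second moment. Lemma 3.1 therefore gives
$$\mathbb E\sum_i\theta(Y^i_{T-s_1})^2\le q_1+CL^{-2}.$$

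By (10), the process $\sum_ih_K(T-s_1-t,Y^i_t)+\frac12\int_0^t\sum_i|\beta^i_u|^2du$ has drift $\frac12\sum_i|\beta^i_t+\partial_yh_K|^2\ge0$. It is a submartingale, since $h_K$ and $\partial_yh_K$ are bounded. Combining these facts,
$$\mathcal E(\beta)\ge\mathcal E_{[0,T-s_1]}(\beta)+K\,\mathbb E\sum_i\theta(Y^i_{T-s_1})^2-\frac{C_\eta}L\ge h_K(T-s_1,x)-\frac{C_\eta}L.\tag{13}$$

*Step 2: A mixture of barriers.* Let $R$ take values in $[0,1]\cup\{\infty\}$, with $\mathbb P(R\ge y)=e^{-K\theta(y)^2}$. Set $\bar U(s,y):=\mathbb E\,U(s,y-R)$, where $U(s,-\infty)=1$.

Since $R$ has no finite atom, $\bar U$ is continuous up to $s=0$, with $\bar U(0)=U_K(0)$. Since $u\log u$ is convex, $\bar U$ is a supersolution of (11). Hence $U_K\le\bar U$.

We have $\mathbb E[R;R\le1]\le\frac12\sqrt{\pi/K}$ and $\mathbb E[R^2;R\le1]\le1/K$. Taylor's formula gives
$$U_K(T-s_1,x)\le U(T,x)\Big(1+\tfrac12\sqrt{\pi/K}\;\partial_yh(T,x)\Big)+C\Big(s_1+\frac1K\Big).$$
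As $\frac12\sqrt{\pi/K}=\sqrt{1+2\eta}\,\omega_L$, (13) yields
$$\min\{V_m(\varepsilon),v_m(\varepsilon)\}\ge h(T,x)-\sqrt{1+2\eta}\;\omega_L\,\partial_yh(T,x)-C_\eta/L .$$
Since $\eta$ is arbitrary, this is the required lower bound. Letting $\varepsilon\to0$ also gives $V_m(0)=h(T,x)$.

### A.3 Upper bound on the values

*Step 1: The control.* Fix $\tau\in(0,T)$, take $\varepsilon$ small, and choose the deadlines
$$s_2=\frac{e^{-L}}L,\qquad s_n=\frac1{\exp^{\circ(n-1)}(L)}\quad(3\le n\le m+1),\qquad s_n=T\quad(n>m+1).$$
For $s\ge s_2$, put $G(s):=S_{s_2,s}1$ and $\tilde g:=-\log G$. Then $U\le G\le1$ and
$$\partial_s\tilde g=\tfrac12\partial_y^2\tilde g-\tfrac12(\partial_y\tilde g)^2+\gamma h .$$

Apply the drift $-\partial_yh$ to all particles until time $T-\tau$. At that time, declare free a particle that maximizes $\partial_yh(\tau,\cdot)$, and call its position $Y^*$. The law of $Y^*$ does not depend on $\varepsilon$. Keep the other particles evicted and start the deadline rule. Until time $T-s_2$ there is one free particle, with path $X$, and we give it the drift $-\partial_y\tilde g$. Afterwards, free particles have no drift.

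The path $X$ is independent of the branching clocks after time $T-\tau$. The supermartingale argument of Lemma 4.1 gives
$$\mathbb E\Big[\int_{s_2}^\tau\Big(\tfrac12(\partial_y\tilde g)^2+\gamma h\Big)(s,X_{T-s})\,ds\;\Big|\;\mathcal F_{T-\tau}\Big]\le\tilde g(\tau,Y^*).$$
The left-hand side bounds the energy of the free particle together with that of the families it evicts before time $T-s_2$. Since $\tilde g\le h$, the second moment of $X_{T-s_2}$ is bounded uniformly in $\varepsilon$. So (8) applies to the later evictions.

For $2\le n\le m$, our deadlines give $\pi_n\log(T/s_{n+1})\le C/L$, and there are no evictions for $n>m$. Moreover, $q_{m+1}\le\mathbb P(N_D>m)\le\pi_{m+1}\le C\varepsilon/L$. Using Lemma 4.1 on $[0,T-\tau]$ and for the other particles, we obtain
$$\max\{V_m(\varepsilon),v_m(\varepsilon)\}\le h(T,x)-\mathbb E\big[(h-\tilde g)(\tau,Y^*)\big]+C/L.\tag{14}$$

*Step 2: The saving made by the free particle.* We show that $W:=G-U$ satisfies
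$$\liminf_{\varepsilon\to0}W(\tau,y)/\omega_L\ge\rho(\tau,y).\tag{15}$$

Fix $r\in(0,\tau)$. We have $W(r)=S_{s_2,r}(1-U(s_2))$ and $1-U(s_2,y)\ge\mathbb P(y+B_{s_2}>0)$. Conditioning on the endpoint and applying Jensen's inequality,
$$W(r,z)\ge\int_0^\infty\varphi_r(y-z)\exp\Big(-\gamma\int_{s_2}^r\mathbb E\,h(s,Z_s)\,ds\Big)dy,$$
where $Z$ is a Brownian bridge with $Z_0=y$ and $Z_r=z$.

The inequality $\mathbb P(B_1\ge u)\ge\varphi_1(|u|+1)$ gives
$$h(s,w)\le e^{\gamma s}\Big[\tfrac12\big(|w|/\sqrt s+1\big)^2+1\Big].$$
Also $\|Z_s\|_{L^2}\le y+s|z|/r+\sqrt s$. Integrating in $s$,
$$\int_{s_2}^r\mathbb E\,h(s,Z_s)\,ds\le\tfrac12y^2\log(1/s_2)+C(y^2+r+z^2),$$
where $C$ depends only on $\gamma$ and $T$. Since $\log(1/s_2)\sim L$, the Gaussian integral in $y$ gives
$$\liminf_{\varepsilon\to0}\frac{W(r,z)}{\omega_L}\ge\varphi_r(z)e^{-C(r+z^2)}\ge\rho(r,z)-C(r+z^2)\varphi_r(z),$$
where we used (12). Apply $S_{r,\tau}$ and Fatou's lemma. The lower limit in (15) is then at least $\rho(\tau,y)-Cr/\sqrt{\tau-r}$. Letting $r\to0$ proves (15).

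Now $h-\tilde g=\log(1+W/U)\ge0$. By (12), (14), (15) and Fatou's lemma,
$$\liminf_{\varepsilon\to0}\frac{h(T,x)-\max\{V_m(\varepsilon),v_m(\varepsilon)\}}{\omega_L}\ge e^{-\gamma\tau}\,\mathbb E\max_i\partial_yh(\tau,Y^i_{T-\tau}).\tag{16}$$

*Step 3: One particle carries the sum.* It remains to show that the expectation in (16) tends to $\partial_yh(T,x)$ as $\tau\to0$.

Consider a family started from $y$ at time $T-s$, with $s>\tau$, under the drift $-\partial_yh=\partial_yU/U$. Girsanov's theorem and the many-to-one identity give, for $f\ge0$,
$$\mathbb E_{s,y}\sum_if(Y^i_{T-\tau})=e^{\gamma(s-\tau)}\frac{S_{\tau,s}[U(\tau)f](y)}{U(s,y)}.$$
Let $\Lambda:=\sum_i\partial_yh(\tau,Y^i_{T-\tau})$. Taking $f=\partial_yh(\tau,\cdot)$ gives $\mathbb E_{s,y}\Lambda=\partial_yh(s,y)$. Taking its square root instead, and using (12), gives
$$\mathbb E_{s,y}\sqrt\Lambda\le C_{s,y}\int\sqrt{\varphi_\tau}=O(\tau^{1/4})\qquad\text{as }\tau\to0.$$
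Thus $k_\tau(s,y):=(\mathbb E_{s,y}\sqrt\Lambda)^2$ tends to $0$ pointwise, and $k_\tau\le\partial_yh$.

At each branching before time $T-\tau$, let $\Lambda'$ and $\Lambda''$ be the contributions of the two new families to $\Lambda$. Follow the genealogy from the root, always choosing the child with the larger contribution. This shows that
$$0\le\Lambda-\max_i\partial_yh(\tau,Y^i_{T-\tau})\le\sum_{\text{branchings}}\min(\Lambda',\Lambda'')\le\sum_{\text{branchings}}\sqrt{\Lambda'\Lambda''}.$$
By conditional independence, the last sum has expectation
$$\gamma\int_\tau^T\mathbb E\sum_ik_\tau(s,Y^i_{T-s})\,ds .$$
This tends to $0$ by dominated convergence, because $\mathbb E\sum_i\partial_yh(s,Y^i_{T-s})=\partial_yh(T,x)$ for every $s$. Letting $\tau\to0$ in (16) completes the proof. ∎
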